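# Sharp conditions and rates for the asymptotic normality of the $L_1$-error of Geffroy's boundary estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $L_1$-error of Geffroy's estimate of a positive Hölder boundary over $[0,1]^d$, computed on $k$ equal cubes from a Poisson process of intensity $n$ or from a uniform $n$-sample. We prove a Berry–Esseen bound which holds for all $n$ and $k$, uniformly over a Hölder ball. Its order is optimal in the Poisson case, and also in the sample case when $k$ is at most a small multiple of $n$. We then characterize the sequences $k_n\to\infty$ for which the error is asymptotically normal. For Lipschitz boundaries on $[0,1]$, normality holds uniformly over the ball if and only if $n=o(k_n^{7/3})$, and for each fixed boundary if and only if $n=O(k_n^3)$.

**Key Words:** Boundary estimation, extreme values, Poisson process, Berry–Esseen bound.

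## 1 Introduction.

Geffroy [3] proposed to recover the upper boundary $f$ of a set from random points scattered in it, by cutting the base into $k_n$ cells and keeping the highest point above each cell. For a Poisson process with intensity of order $n$ and a positive $\alpha$-Lipschitz function $f$ on $[0,1]$, Girard and Jacob [5] proved that the $L_1$-error of this estimate is asymptotically normal when
$$k_n\to\infty,\qquad k_n=o(n/\ln n),\qquad n=O(k_n^{1+\alpha}). \tag{1.1}$$
Geffroy, Girard and Jacob [4] obtained a version for samples by squeezing the sample between two Poisson processes. Pointwise limit theorems for smoothed estimates over general base spaces are given in [6]. For the analogous problem in density estimation, see [2], and [12] for rates. To our knowledge, neither a rate of normal approximation nor a necessary condition is known for the $L_1$-error of Geffroy's estimate.

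Section 2 provides both, in every dimension and for both sampling schemes. The second condition in (1.1) turns out to be superfluous, and the third one is replaced by the exact threshold. On the line and for $\alpha=1$, this threshold is $n=O(k_n^3)$ instead of $n=O(k_n^2)$. For continuously differentiable boundaries on the line, $k_n\to\infty$ is enough.

Beyond (1.1), the oscillation of $f$ on a cell is no longer a bounded perturbation of the exponential fluctuations of the highest point. In Section 3 we write the error on a cell as a convex function of a truncated exponential variable. Its variance is bounded from below by an isoperimetric argument, and its higher moments are compared with its variance. The exact law of a cellwise extreme in terms of the volume beyond it is classical; it is used for instance in [11]. Samples are handled through Bartlett's formula [1], a standard tool for conditioned sums [7, 8, 9]. We prove the form needed here, because the cells may have very different scales.

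## 2 Main results.

Fix $d\ge1$, $\alpha\in(0,1]$, $L>0$ and $0<a<b$. We write $|x|$ for the $\ell^1$ norm on $\mathbb R^d$, and
$$D=\{(x,y)\mid x\in[0,1]^d,\ 0\le y\le f(x)\}.$$
The assumptions concern the boundary, the partition and the observations.

**(A1)** $f$ belongs to the class $\mathcal F$ of functions $[0,1]^d\to[a,b]$ such that $|f(x)-f(x')|\le L|x-x'|^\alpha$ for all $x,x'$.

**(A2)** $k$ is the $d$-th power of a positive integer, and $I_1,\dots,I_k$ is the partition of $[0,1]^d$ into cubes of side $\ell=k^{-1/d}$.

**(A3)** One of the following two models holds.

- **(P)** The points form a Poisson process on $D$ with intensity $\lambda=n$, where $n\ge1$ is real.
- **(S)** The points are $n$ independent uniform points of $D$. We then put $\lambda=n/\mathrm{vol}(D)$.

The intensity $nc_n$ of [5] is covered by renaming it $n$. Let $U_r$ be the largest ordinate of the points above $I_r$, with $U_r=0$ if there is none. Geffroy's estimate $\hat f$ equals $U_r$ on $I_r$. Set
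$$\Delta=\int_{[0,1]^d}|\hat f-f|,\qquad K_{n,k}(f)=\sup_x\left|P\left(\frac{\Delta-E\Delta}{\sqrt{\operatorname{Var}\Delta}}\le x\right)-\Phi(x)\right|,$$
where $\Phi$ is the standard normal distribution function. The variance is positive, since $\Delta=\mathrm{vol}(D)-k^{-1}\sum U_r$ when all ordinates are below $a$. Introduce
$$\nu=\min(n,k),\qquad \rho=\frac n{k^{1+\alpha/d}},\qquad \bar\rho=\max(1,\rho),$$
$$\theta=\frac1\alpha+\frac d{d+\alpha},\qquad \varepsilon_{n,k}=\min\left(1,\frac{\bar\rho^{\,\theta}}{\sqrt\nu}\right).$$
Throughout, $c$ and $C$ are positive constants which may change from line to line. Unless a subscript says otherwise, they depend only on $(d,\alpha,L,a,b)$. We write $u\asymp v$ for $cv\le u\le Cv$.

**Theorem 1** *Under* **(A1)**–**(A3)**,

(i) $\sup_{f\in\mathcal F}K_{n,k}(f)\le C\varepsilon_{n,k}$ *for all $n$ and $k$, in both models;*

(ii) $\sup_{f\in\mathcal F}K_{n,k}(f)\ge c\,\varepsilon_{n,k}$ *for all $n$ and $k$ in model* (P)*, and for $k\le cn$ in model* (S).

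We do not prove the lower bound for samples with $k>cn$, where the number of points per cell stays bounded. This does not affect the following criterion.

**Corollary 1** *Let $\gamma=1+\alpha/d+1/(2\theta)$. In both models and for any sequence $(k_n)$ satisfying* **(A2)**,
$$\sup_{f\in\mathcal F}K_{n,k_n}(f)\to0\quad\Longleftrightarrow\quad n=o(k_n^\gamma).$$

For $d=1$ we have $\gamma=(1+\alpha)(2+5\alpha)/(2+4\alpha)$, which equals $7/3$ when $\alpha=1$. For a fixed boundary, as considered in [5], the threshold is the same if $\alpha<1$, but not if $\alpha=1$.

**Theorem 2** *Assume* **(A2)**, **(A3)** *and $k_n\to\infty$. Then $K_{n,k_n}(f)\to0$ for every $f\in\mathcal F$ if and only if*
$$n=o(k_n^\gamma)\ \text{ when }\alpha<1,\qquad\quad n=O\big(k_n^{3(d+1)/(2d)}\big)\ \text{ when }\alpha=1.$$
*If this condition fails, the set of $f$ such that $K_{n,k_n}(f)\to0$ is meagre in $\mathcal F$ for the uniform norm.*

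The threshold disappears for the following smooth boundaries, which include all positive $C^1$ functions when $d=1$.

**Theorem 3** *Assume* **(A1)**–**(A3)** *with $\alpha=1$. Suppose that $f$ is constant, or is $C^1$ near an interior point at which none of its partial derivatives vanishes. Then $K_{n,k}(f)\le C_f/\sqrt{\min(n,k)}$ for all $n$ and $k$.*

Together with Theorem 1, the next statement recovers the theorem of [5] with its normalization, and adds the optimal rate $k_n^{-1/2}$.

**Corollary 2** *Assume* **(A1)**–**(A3)**, *$k_n\to\infty$, $k_n\le n$ and $\rho=O(1)$. Then $\operatorname{Var}(\lambda\Delta)/k_n$ is eventually bounded away from $0$ and $\infty$. It tends to $1$ if moreover $k_n=o(n)$ and $\rho\to0$.*

Theorem 1(i) remains true when the mean and standard deviation of $\lambda\Delta$ are replaced by the quantities $\mu$ and $\tau$ of (3.6). These are computed from $f$ by integrals against the exponential law, even in model (S). Consider the test of $f=f_0$, with $f_0\in\mathcal F$, which rejects when $\lambda\int|\hat f-f_0|>\mu+\tau x$, where $\lambda,\mu,\tau$ are computed from $f_0$. Its level is $1-\Phi(x)+O(\varepsilon_{n,k})$.

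## 3 Proofs.

Model (S) is the Poisson process of intensity $\lambda$ conditioned on having $n$ points. From now on, $P$, $E$ and $\operatorname{Var}$ refer to the unconditioned Poisson process of intensity $\lambda$, and a subscript $*$ refers to the model under study. We denote by $\mathcal E$ a standard exponential variable, and put $w=\lambda/k$. Thus $w\asymp n/k$ and $w\ell^\alpha\asymp\rho$.

Fix a cell $I=I_r$; the index $r$ is dropped when possible. Let $N$ be the number of points above $I$, and $M$ the maximum of $f$ on the closure of $I$. For $0\le y\le M$, set
$$q(y)=k\,\mathrm{vol}\{x\in I\mid f(x)>y\},\qquad \Lambda(y)=\lambda\int_I(f-y)_+=w\int_y^Mq(z)\,dz,$$
and let $m=\Lambda(0)=EN\in[aw,bw]$. The function $\Lambda$ is convex and strictly decreasing. Denote its inverse by $y(t)$, $0\le t\le m$, and put
$$p(t)=q(y(t)),\qquad v(t)=w(M-y(t))=\int_0^t\frac{du}{p(u)},\qquad \psi(t)=2t-v(t).$$
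Since $p$ is nondecreasing and at most $1$, the function $v$ is concave and
$$\psi'=2-1/p,\qquad |\psi'|\le1/p,\qquad |\psi|\le v. \tag{3.1}$$

Let $T=\Lambda(U)$. Then $P(T\ge t)=e^{-t}$ for $0\le t\le m$, so that $T$ is distributed as $\min(\mathcal E,m)$. Given $T$, the variable $N-\mathbb I\{T<m\}$ is Poisson with mean $m-T$. The identity $|f-U|=2(f-U)_+-(f-U)$ gives
$$X:=\lambda\int_I|f-U|=\psi(T)+wM-m. \tag{3.2}$$
We have $\lambda\Delta=\sum_rX_r$. Finally, set
$$Y_r=X_r-EX_r,\qquad \sigma_r^2=EY_r^2,\qquad \sigma^2=\sum_r\sigma_r^2,\qquad B=\bar\rho^{\,d/(d+\alpha)}\,\nu/k.$$

Four lemmas are needed. The first one controls a single cell, and the second one turns this control into normal approximation. The last two serve for the lower bounds.

**Lemma 3.1** *Under* **(A1)**–**(A3)**, *for every cell,*

(i) $\sigma_r^2\le CB^2\nu/k$ *and* $EY_r^4\le CB^2\sigma_r^2$;

(ii) $\sigma_r^2\ge c\bar\rho^{-2/\alpha}(\nu/k)^3$*, and if $m>3$ then also* $\sigma_r\ge c\,(1/p(1)-2)$;

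(iii) $|\operatorname{Cov}(X_r,N_r)|\le\sigma_r$*, and* $\operatorname{Var}(X_r-\beta N_r)\ge c\sigma_r^2$ *for every real $\beta$.*

**Proof:** We have $\operatorname{Var}E(N\mid T)=m-E(m-T)=ET\le1$. Since $X$ is a function of $T$, the covariance bound follows.

Suppose first that $m\le3$. Then $\rho\le C$ and $B\asymp w\asymp\nu/k$. From $|X-m|\le wU\le wb\,\mathbb I\{N\ge1\}$ we get $|Y|\le Cw$ and $\sigma_r^2\le Cw^3$. The event $\{N=1,\,U<a\}$ has probability $awe^{-m}$. On it, $U$ is uniform on $(0,a)$ and $X=m-wU$. Hence
$$\operatorname{Var}(X-\beta N)\ge awe^{-m}(aw)^2/12\ge cw^3$$
for every $\beta$, and all the assertions follow.

Suppose from now on that $m>3$, so that $\nu/k\asymp1$. The covariance bound gives $\operatorname{Var}(X-\beta N)\ge\sigma_r^2(1-1/m)$, which proves (iii).

*Proof of (i).* The points of $I$ within sup-distance $(z/L)^{1/\alpha}/d$ of a maximizer of $f$ satisfy $f\ge M-z$. Therefore $q(M-z)\ge c\min\{1,(z/\ell^\alpha)^{d/\alpha}\}$. Writing $v=v(t)$,
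$$t=w\int_0^{v/w}q(M-z)\,dz\ge\frac v2\,q\Big(M-\frac v{2w}\Big)\ge cv\min\{1,(v/\rho)^{d/\alpha}\}.$$
It follows that
$$v(t)\le C\big(t+\rho^{d/(d+\alpha)}t^{\alpha/(d+\alpha)}\big)\le CB(1+t). \tag{3.3}$$
By (3.1), $\sigma_r^2\le CB^2$. By concavity, $1/p(t)\le v(t)/t\le CB$ for $t\ge1$. Thus $g(t)=\psi(\min(t,m))-E\psi(T)$ satisfies $|g|\le CB$ on $[0,2]$ and $|g'|\le CB$ on $[1,\infty)$.

Since $\int_0^\infty g^2e^{-t}dt=\sigma_r^2$, there is $t_0\in[1,2]$ with $g(t_0)^2e^{-t_0}\le\sigma_r^2$. Integrating by parts on $[t_0,\infty)$ yields, for $j=3,4$,
$$E|Y|^j\le\int_0^{t_0}|g|^je^{-t}dt+|g(t_0)|^je^{-t_0}+CB\,E|Y|^{j-1}\le CB^{j-2}\sigma_r^2+CB\,E|Y|^{j-1}.$$
Taking $j=3$ and then $j=4$ proves (i).

*Proof of (ii).* Suppose that $\psi'\ge x$ throughout a unit subinterval of $[0,3]$, or that $\psi'\le-x$ throughout one, where $x\ge0$. Then $\sigma_r\ge cx$, because $2\sigma_r^2=E(\psi(T)-\psi(T'))^2$ for an independent copy $T'$. Apply this on $[0,1]$ and on $[2,3]$, using the monotonicity of $\psi'$. We obtain $\sigma_r\ge c(1/p(1)-2)$ and $\sigma_r\ge c(2-1/p(2))$. Hence $\sigma_r\ge c\eta$, where
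$$\eta=\max\{1/2-p(1),\ p(2)-1/2\}\ge\tfrac12\,(p(2)-p(1))\ge0.$$

It remains to show that $\eta\ge c\bar\rho^{-1/\alpha}$, and we may assume $\eta\le1/4$. Rescale $I$ to the unit cube. The sets $A_1=\{f>y(1)\}$ and $A_2=\{f\le y(2)\}$ have volume at least $1/4$. Since $y(1)-y(2)\ge1/w$, their distance is at least
$$h=(Lw\ell^\alpha)^{-1/\alpha}\ge c\bar\rho^{-1/\alpha}.$$
The Lipschitz function $G=\min\{1,\operatorname{dist}(\cdot,A_1)/h\}$ equals $0$ on $A_1$ and $1$ on $A_2$. Its gradient therefore vanishes almost everywhere on these two sets. Changing one coordinate at a time,
$$\frac18\le\iint|G(x)-G(x')|\,dx\,dx'\le\sum_{i=1}^d\int|\partial_iG|\le\frac dh\,(p(2)-p(1))\le\frac{2d\eta}h .$$
This proves (ii). ■

Define
$$\delta=\Big(\sigma^{-4}\sum_rEY_r^4+\frac1\nu\Big)^{1/2},\qquad \kappa_0=\sigma^{-3}\sum_rEY_r^3 .$$
By the Cauchy–Schwarz inequality, $\sum E|Y_r|^3\le\sigma^3\delta$. Lemma 3.1(i) gives $\sigma^2\le C\nu B^2$, and with Lemma 3.1(ii) we obtain
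$$\delta\le CB/\sigma\le C\bar\rho^{\,\theta}/\sqrt\nu . \tag{3.4}$$
If $f$ is constant, then $\psi(t)=t$ and
$$\delta\le C/\sqrt\nu. \tag{3.5}$$
Indeed, this is (3.4) when $m\le3$, while for $m>3$ we have $\sigma_r\ge c$ and $EY_r^4\le C$.

Let $\beta=0$ in model (P), and $\beta=n^{-1}\sum\operatorname{Cov}(X_r,N_r)$ in model (S). Put
$$\mu=\sum_rEX_r,\qquad \tau^2=\sigma^2-n\beta^2,\qquad W=\frac{\lambda\Delta-\mu}\tau. \tag{3.6}$$
In model (S) we have $\sum m_r=n$. Hence, in both models, the variables $Z_r=Y_r-\beta(N_r-m_r)$ satisfy $\sum EZ_r^2=\tau^2$. By Lemma 3.1(iii),
$$c\sigma^2\le\tau^2\le\sigma^2,\qquad |\beta|\le\sigma\sqrt k/n. \tag{3.7}$$

We also use a standard comparison. Let $k\ge2$, and let $\zeta_r$ be a centered function of the points above $I_r$. For any set $J$ of cells and $j\in\{2,4\}$,
$$E_*\Big(\sum_{r\in J}\zeta_r\Big)^j\le C\,E\Big(\sum_{r\in J}\zeta_r\Big)^j. \tag{3.8}$$
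To see this in model (S), split $J$ into two parts of at most $2k/3$ cells each. The number $N'$ of points outside one part is Poisson with mean at least $cn$. So the conditional law of the points in that part has density at most
$$\max_iP(N'=i)\Big/P\Big(\sum N_r=n\Big)\le C$$
with respect to their unconditioned law. By independence and Jensen's inequality, the Poisson moment of each part is at most that of the whole sum, and (3.8) follows.

**Lemma 3.2** *Under* **(A1)**–**(A3)**,

(i) $K_{n,k}(f)\le C\delta$ *and* $\sup_x|P_*(W\le x)-\Phi(x)|\le C\delta$*; moreover* $|E_*W|+|\operatorname{Var}_*W-1|\le C\delta$ *if $\delta\le c$;*

(ii) $K_{n,k}(f)\ge c|\kappa_0|-C\delta^2$ *in model* (P)*, and* $K_{n,k}(f)\ge c|\kappa_0|-C\delta(\delta+\sqrt{k/n})$ *in model* (S) *when $k\le n$.*

**Proof:** Since $|\kappa_0|\le\delta$, we may assume that $\delta$ is small. Put $\xi_r=Z_r/\tau$ and $\kappa=\sum E\xi_r^3$. We first show that there are $c_2>0$ and a real $\kappa'$, with $|\kappa|+|\kappa'|\le C\delta$, such that
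$$E_*e^{itW}=e^{-t^2/2}\Big(1-\frac i6(\kappa t^3+3\kappa't)\Big)+O(\delta^2e^{-ct^2}),\qquad |t|\le c_2/\delta. \tag{3.9}$$

Consider model (S). Let $\eta_r=(N_r-m_r)/\sqrt n$ and $s_1=\beta\sqrt n/\tau$. Then $|s_1|\le C$ and $\xi_r=Y_r/\tau-s_1\eta_r$. Moreover,
$$\sum E\xi_r^2=\sum E\eta_r^2=1,\qquad\sum E\xi_r\eta_r=0,\qquad\sum E\eta_r^4=\sum\frac{m_r+3m_r^2}{n^2}\le\frac C\nu.$$
For real $t,s$, write $R^2=t^2+s^2$, $u=s-s_1t$ and
$$\zeta_r=t\xi_r+s\eta_r=tY_r/\tau+u\eta_r,\qquad\varphi_r=Ee^{i\zeta_r},\qquad\varphi=\prod_r\varphi_r.$$
Then $\sum E\zeta_r^2=R^2$, $\sum E\zeta_r^4\le C\delta^2R^4$ and $\sum E|\zeta_r|^3\le C\delta R^3$. We claim that, for $c_2$ small enough,
$$|\varphi|\le e^{-cR^2}\qquad\text{if }|t|\le c_2/\delta,\ |u|\le\pi\sqrt n. \tag{3.10}$$

Symmetrization gives $|\varphi_r|^2\le1-E\zeta_r^2+E\zeta_r^4/3$. This proves the bound of (3.10) for $R\le c_1/\delta$, with $c_1$ small.

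For larger $R$, put $\omega=1-\cos(u/\sqrt n)\in[0,2]$. If $m_r\le3$, apply the inequality $1-\cos(x+x')\ge\frac12(1-\cos x)-x'^2/2$ to the symmetrized variable. It gives
$$1-|\varphi_r|^2\ge\tfrac12(1-e^{-2m_r\omega})-t^2\sigma_r^2/\tau^2\ge cm_r\omega-t^2\sigma_r^2/\tau^2.$$
If $m_r>3$, conditioning on $T_r$ gives
$$|\varphi_r|\le Ee^{-(m_r-T_r)\omega}\le Ee^{-(m_r-T_r)\omega/4}\le\frac{e^{-m_r\omega/4}}{1-\omega/4}\le e^{-(m_r-2)\omega/4}\le e^{-m_r\omega/12}.$$
Since $n\omega\ge2u^2/\pi^2$, we obtain $|\varphi|\le\exp(-cu^2+Ct^2)$. When $R>c_1/\delta$ we have $|t|\le c_2R/c_1$, and hence $|u|\ge R/2$ for small $c_2$. Decreasing $c_2$ once more proves (3.10).

Let $\Gamma=\sum E\zeta_r^3$. For $R\le\delta^{-1/3}$, we have $\max_rE\zeta_r^2\le C\delta^{1/3}$ and $|\Gamma|\le C$. Taylor's formula then gives $\log\varphi=-R^2/2-i\Gamma/6+O(\delta^2R^4)$. For $R>\delta^{-1/3}$, use (3.10) and $1\le\delta^2R^6$. In the whole domain of (3.10) we therefore have
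$$\varphi=e^{-R^2/2}(1-i\Gamma/6)+O(\delta^2e^{-cR^2}). \tag{3.11}$$

On the event $\{\sum N_r=n\}$ we have $W=\sum\xi_r$. Fourier inversion in the integer variable $\sum N_r$ gives Bartlett's formula
$$E_*e^{itW}=\frac1{2\pi\sqrt n\,P(\sum N_r=n)}\int_{|s-s_1t|\le\pi\sqrt n}\varphi\,ds.$$
By Stirling's formula, the denominator is $\sqrt{2\pi}(1+O(1/n))$. Since $\delta\ge n^{-1/2}$, the range of integration contains $[-2\sqrt n,2\sqrt n]$ if $c_2$ is small. Integrating (3.11) yields (3.9), with $\kappa'=\sum E\xi_r\eta_r^2$.

In model (P), take $s=0$ and omit the variables $\eta_r$. Only the case $R\le c_1/\delta$ of (3.10) is then needed, and (3.11) is (3.9) with $\kappa'=0$.

*Proof of (i).* By (3.8), $E_*W^4\le C$. Hence
$$E_*\cos tW=1-\tfrac12t^2E_*W^2+O(t^4),\qquad E_*\sin tW=tE_*W+O(|t|^3).$$
Comparing with (3.9) at $t=\sqrt\delta$ gives $E_*W^2=1+O(\delta)$ and $E_*W=O(\delta)$. It follows that
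$$|E_*e^{itW}-e^{-t^2/2}|\le C\delta|t|e^{-ct^2},\qquad|t|\le c_2/\delta;$$
use these two moments for $|t|\le\delta$, and (3.9) otherwise. Esseen's inequality [10, Chapter 5] states that, for every $t_1>0$,
$$\sup_x|P_*(W\le x)-\Phi(x)|\le C\int_{-t_1}^{t_1}\frac{|E_*e^{itW}-e^{-t^2/2}|}{|t|}\,dt+\frac C{t_1}.$$
With $t_1=c_2/\delta$, the right side is $O(\delta)$. Standardizing $W$ exactly costs a further $O(\delta)$.

*Proof of (ii).* Let $W'$ be normal with the same mean and variance as $W$. By (i) and (3.9), for $|t|\le1$,
$$E_*e^{itW}-Ee^{itW'}=e^{-t^2/2}\big(-i\kappa t^3/6+Q(t)\big)+O(\delta^2),$$
where $Q$ is a polynomial of degree at most $2$. Fix a smooth function $\chi$, supported in $[-1,1]$, such that $\int\chi(t)t^je^{-t^2/2}dt=\mathbb I\{j=3\}$ for $j=0,1,2,3$. Let $G(x)=\int\chi(t)e^{itx}dt$. Then
$$|\kappa|/6-C\delta^2\le|E_*G(W)-EG(W')|\le K_{n,k}(f)\int|G'|.$$
In model (P), $\kappa=\kappa_0$ and we are done. In model (S) with $k\le n$, (3.7) gives
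$$\sum E|Z_r-Y_r|^3\le C|\beta|^3k(n/k)^{3/2}\le C\sigma^3\delta\,(k/n)^{3/2}.$$
Since $\sum E|Y_r|^3\le\sigma^3\delta$, Hölder's inequality yields $|\sum EZ_r^3-\sum EY_r^3|\le C\sigma^3\delta\sqrt{k/n}$. As $\tau\le\sigma$, we conclude that $|\kappa|\ge|\kappa_0|-C\delta\sqrt{k/n}$. ■

The lower bounds rely on cells where $f$ has a flat top. By (3.1), a top covering half of the cell almost cancels the fluctuations of the error, whereas a narrow top amplifies them.

**Lemma 3.3** *Let $\rho\ge1$. Suppose that on some cell, for some $p_0\in(0,1/2]$ and $H>0$,*
$$p_0\le q(M-z)\le\big(p_0^{1/d}+Hz^{1/\alpha}/\ell\big)^d,\qquad0<z\le M. \tag{3.12}$$
*Then, for $0\le t\le m$,*
$$|p_0\psi(t)+(1-2p_0)t|\le CH(Bp_0)^{-1/\alpha-1/d}\,t^{1+1/\alpha}. \tag{3.13}$$
*In particular, $\|Y\|_4\le CH\rho^{-1/\alpha}$ if $p_0=1/2$. In general, realizing $T$ as $\min(\mathcal E,m)$,*
$$\|p_0Y-(1-\mathcal E)\|_4\le C\big(p_0+H(Bp_0)^{-1/\alpha-1/d}+1/\rho\big). \tag{3.14}$$

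**Proof:** Since $p\ge p_0$, we have $M-y(u)\le u/(p_0w)$. Recall that $w\ell^\alpha\asymp\rho=B^{1+\alpha/d}$. Then (3.12) gives $p(u)\le p_0(1+x)^d$, with $x=CH(Bp_0)^{-1/\alpha-1/d}u^{1/\alpha}$. Hence $0\le1-p_0/p(u)\le d\cdot x$, and integration over $u\in[0,t]$ proves (3.13). The other two bounds follow from (3.2) and $\|\mathcal E-T\|_4\le Ce^{-m/4}\le C/\rho$. ■

We now build such cells. Let
$$r_0=(1-2^{-1/d})/4,\qquad h_0=\min(b-a,\ Lr_0^\alpha/2).$$
Given $p_1,\dots,p_k\in(0,1/2]$, let $Q_r$ be the closed cube of volume $p_r/k$ concentric with $I_r$. With $\operatorname{dist}_\infty$ denoting the sup-distance, put
$$\Theta(x)=h_0\Big(\ell^\alpha-r_0^{-\alpha}\operatorname{dist}_\infty\big(x,\textstyle\bigcup_rQ_r\big)^\alpha\Big)_+ .$$
This function is $\alpha$-Hölder with constant $L/2$. In each cell, it vanishes outside the central cube of side $(1-2r_0)\ell$.

Call $g$ *admissible* if it is constant on each of these central cubes and its oscillation on each cell is at most $h_0\ell^\alpha/2$. For $f=g+\Theta$ with $g$ admissible, we have on $I_r$
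$$q(M-z)=\big(p_r^{1/d}+2r_0(z/h_0)^{1/\alpha}/\ell\big)^d,\qquad0<z\le h_0\ell^\alpha/2.$$
So (3.12) holds with $p_0=p_r$ and $H=(2/h_0)^{1/\alpha}$; for larger $z$ its right side exceeds $1$.

**Lemma 3.4** *There are constants $\rho_0\ge1$ and $k_0$ with the following property. If $\rho\ge\rho_0$ and $k\ge k_0$, one can choose $(p_r)$ so that $K_{n,k}(g+\Theta)\ge c\,\varepsilon_{n,k}$, in both models, for every admissible $g$ with $g+\Theta\in\mathcal F$.*

**Proof:** Write $\varepsilon=\varepsilon_{n,k}$ and $j=\lceil J/\varepsilon^2\rceil$, where $J\ge1$ is a constant to be chosen. Here $\nu=k$, and $j\le k$ as soon as $k\ge2J+2$ and $\rho^{2\theta}\ge2J$. Take $p_r=A/B$ in $j$ cells and $p_r=1/2$ in the others.

The second, third and fourth moments of $1-\mathcal E$ are $1$, $-2$ and $9$. By (3.14), we can fix a large constant $A$ such that, for $\rho$ large, the first $j$ cells satisfy
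$$\tfrac12\le E(p_rY_r)^2\le2,\qquad E(p_rY_r)^3\le-1,\qquad E(p_rY_r)^4\le10.$$
The other cells satisfy $\|Y_r\|_4\le C\rho^{-1/\alpha}$. Since $\varepsilon\le B\rho^{1/\alpha}/\sqrt k$, we have $k\rho^{-2/\alpha}\le jB^2$. Therefore, for $\rho$ large,
$$\sigma^2\asymp jB^2,\qquad\sum EY_r^4\le CjB^4,\qquad-\sum EY_r^3\ge j(B/A)^3-CjB^2\ge cjB^3,$$
with constants independent of $J$. Thus $\delta\le Cj^{-1/2}$ and $|\kappa_0|\ge cj^{-1/2}$. As $k/n\le1/\rho$, Lemma 3.2(ii) gives
$$K_{n,k}(g+\Theta)\ge j^{-1/2}\big(c-CJ^{-1/2}-C\rho^{-1/2}\big).$$
Choose $J$ large, and then $\rho_0$ and $k_0$. Since $j\le(J+1)/\varepsilon^2$, the result follows. ■

**Proof of Theorem 1.** Part (i) follows from Lemma 3.2(i) and (3.4). For part (ii), let $\nu_0\ge k_0$ be a large constant. We distinguish three cases.

*Case $\nu>\nu_0$, $\rho\ge\rho_0$.* Apply Lemma 3.4 with $g\equiv a$.

*Case $\nu>\nu_0$, $\rho<\rho_0$.* Here $\varepsilon_{n,k}\asymp\nu^{-1/2}$. Take a constant boundary $f\equiv y\in[a,b]$, so that (3.5) holds. Let $\kappa_3(m)$ be the third central moment of $\min(\mathcal E,m)$. It is analytic in $m$, tends to $2$ at infinity, and is equivalent to $-m^4/4$ at $0$.

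In model (S), $m=n/k$. If $k/n$ is small, then $\kappa_3(m)\ge1$ and $\sigma^2\le k$, so that $\kappa_0\ge k^{-1/2}$.

In model (P), $m=wy$ with $w=n/k$. The function
$$w\mapsto\max_{a\le y\le b}|\kappa_3(wy)|\big/\min(1,w)^4$$
is continuous and positive, with positive limits at $0$ and $\infty$. It is thus bounded from below. Since $\sigma^2\le Ck\min(1,w)^3$, some $y$ gives $|\kappa_0|\ge c\nu^{-1/2}$.

Lemma 3.2(ii) now yields $K_{n,k}(f)\ge c\nu^{-1/2}$, provided that $\nu_0$ is large and, in model (S), that $k/n$ is small.

*Case $\nu\le\nu_0$.* Take $f\equiv a$. In model (P) with $n\le\nu_0$, the empty configuration gives $\Delta$ an atom of mass at least $e^{-a\nu_0}$. Hence $K_{n,k}(f)\ge c$.

Otherwise $k\le\min(n,\nu_0)$. The variable $\lambda\Delta=\sum T_r$ is nonnegative and has mean at most $k$. So
$$K_{n,k}(f)\ge\Phi\Big(-k\big/\sqrt{\operatorname{Var}_*(\lambda\Delta)}\Big),$$
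and it suffices to bound this variance from below. In model (P) this is clear, since $m\ge a$. In model (S),
$$P_*(T_r\ge t_r\text{ for all }r)=\Big(1-\sum t_r/n\Big)^n,\qquad0\le t_r\le m_r. \tag{3.15}$$
For each of the finitely many values of $k$, the $T_r$ thus converge in law to independent exponential variables as $n\to\infty$. The variance is positive for every $n$, and its lower limit is at least $k$ by Fatou's lemma. ■

**Proof of Corollary 1.** We have $\rho^\theta/\sqrt k=(n/k^\gamma)^\theta$, and $\nu=k$ when $\rho\ge1$. If $n=o(k_n^\gamma)$, it follows that $\varepsilon_{n,k_n}\to0$. Otherwise $n/k_n^\gamma$ is bounded away from $0$ along a subsequence. Along it, $k_n/n\to0$ and $\varepsilon_{n,k_n}$ is bounded away from $0$, so Theorem 1(ii) applies. ■

**Proof of Theorem 2.** *Sufficiency.* For $\alpha<1$, use Corollary 1. Let $\alpha=1$. Arguing along subsequences, we may assume that $\rho$ is bounded or tends to infinity. Theorem 1 covers the first case. By (3.5) and Lemma 3.2, we may also assume that $f$ is not constant.

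When $\rho\to\infty$, the hypothesis reads $B=O(\sqrt k)$. By (3.4), it suffices to prove that $\sigma^2/k\to\infty$. By Rademacher's theorem, $f$ is differentiable with nonzero gradient on a set of interior points of positive measure. Fix such a point $x$, and let $I_{r(x)}$ be its cell. On this cell, $f$ differs from its tangent map at $x$ by $o(\ell)$. Moreover, by (3.3),
$$M-y(1)=v(1)/w\le C\ell B/\rho=o(\ell). \tag{3.16}$$
The part of the cell where $f>y(1)$ thus lies in a slab of width $o(\ell)$, and $p(1)\to0$. Lemma 3.1(ii) gives $\sigma_{r(x)}\to\infty$. By Fatou's lemma, $\sigma^2/k=\int\sigma_{r(x)}^2\,dx\to\infty$.

*Necessity.* Fix $(n,k)$. If $f_i\to f$ uniformly, the laws of the observations converge in total variation. For a given configuration, the errors differ by at most $\|f_i-f\|_\infty$, and they are bounded by $b$. Hence the standardized errors converge in law, and $K_{n,k}$ is lower semicontinuous on the complete metric space $\mathcal F$. The sets
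$$O_i=\{f\in\mathcal F\mid K_{n,k_n}(f)>c_0\text{ for some }n\ge i\}$$
are therefore open. By Baire's theorem, it suffices to find $c_0>0$ for which all of them are dense.

Consider the Lipschitz functions $g_0$ which, for some $\eta\in(0,1)$, have $\alpha$-Hölder constant at most $(1-\eta)L$ and values in $[a,b-\eta(b-a)]$. They are dense in $\mathcal F$: extend a function to $\mathbb R^d$ by coordinatewise projection onto the cube, mollify it, and shrink it towards $a$. Fix such a $g_0$. Along a subsequence violating the condition of the theorem, we construct $f_n\in\mathcal F$ such that $f_n\to g_0$ uniformly and $K_{n,k_n}(f_n)>c_0$, with $c_0$ independent of $g_0$.

*The case $\alpha<1$.* Choose the subsequence so that $\varepsilon_{n,k_n}$ is bounded away from $0$ and $\rho\to\infty$. Let $\Pi$ act on each coordinate by the following continuous map. It fixes the grid points, sends the central part of length $(1-2r_0)\ell$ of each grid interval to its midpoint, and is affine on the remaining pieces.

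The Lipschitz constant of $g=g_0\circ\Pi$ is bounded independently of $n$. Since $\alpha<1$, $g$ is admissible for small $\ell$. Put $f_n=g+\Theta$, with $\Theta$ as in Lemma 3.4. Then $f_n\to g_0$ uniformly, and $f_n$ eventually takes its values in $[a,b]$.

To check the Hölder condition, note that there is $h>0$, independent of $n$, such that $|g(x)-g(x')|\le\frac L2|x-x'|^\alpha$ for $|x-x'|\le h$. This settles such pairs. For $|x-x'|>h$ and $n$ large,
$$|f_n(x)-f_n(x')|\le(1-\eta)L|x-x'|^\alpha+2\|f_n-g_0\|_\infty\le L|x-x'|^\alpha.$$
Thus $f_n\in\mathcal F$, and Lemma 3.4 concludes.

*The case $\alpha=1$.* Choose the subsequence so that $B/\sqrt k\to\infty$. Let $g_1$ be the multilinear interpolant of $g_0$ on the grid. Its partial derivatives are bounded by $(1-\eta)L$, and its maximum on each cell is attained at a vertex. Let $\Pi'$ act on each coordinate by the continuous map which fixes the grid points, is constant within distance $\eta\ell/2$ of them, and has slope $1/(1-\eta)$ elsewhere.

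Then $g=g_1\circ\Pi'$ is $L$-Lipschitz. In each cell, it equals its maximum on a corner cube of side $\eta\ell/2$. Hence $p\ge(\eta/2)^d$, and (3.1) gives $\sigma_r\le C_\eta$.

We modify the first cell only. Put $p_0=(B\sqrt k)^{-1/2}$, so that $Bp_0\to\infty$ and $kp_0^2\to0$. Let $Q$ be the cube of volume $p_0/k$ concentric with the corner cube of $I_1$, and set
$$f_n=g+L\big(\eta\ell/8-\operatorname{dist}_\infty(\cdot,Q)\big)_+ .$$
For $n$ large, the added term is supported in that corner cube, where $g$ is constant. So $f_n\in\mathcal F$, and $f_n\to g_0$ uniformly. The first cell satisfies (3.12) with $H=8/(L\eta)$.

In both models, $T_1$ converges in law to $\mathcal E$ and $P_*(T_1\ge t)\le e^{-t}$; for model (S), see (3.15). By (3.13), $p_0\psi(T_1)$ converges in law to $-\mathcal E$, with convergence of its first two moments. By (3.8),
$$E_*\Big(p_0\sum_{r\ge2}Y_r\Big)^2\le C_\eta\,kp_0^2\to0.$$
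The standardized error therefore converges in law to $1-\mathcal E$. This variable never exceeds $1$, so $\liminf K_{n,k_n}(f_n)\ge1-\Phi(1)$. ■

**Proof of Theorem 3.** Constant boundaries are covered by (3.5) and Lemma 3.2. For the others, Theorem 1 allows us to assume that $\rho$ and $k$ exceed constants depending on $f$. Then at least $c_fk$ cells lie in a fixed cube on which each $\partial_if$ has constant sign and modulus at least $c_f$.

On such a cell, $M-f(x)\ge c_f|x-x_0|$ for some vertex $x_0$. Hence $q(M-z)\le C_f(z/\ell)^d$. The inequality in (3.16) now gives
$$p(1)\le C_f(B/\rho)^d=C_f/B.$$
By Lemma 3.1(ii), $\sigma_r\ge c_fB$ on these cells. Thus $\sigma^2\ge c_fkB^2$, and (3.4) gives $\delta\le C_fk^{-1/2}$. Lemma 3.2(i) concludes. ■

**Proof of Corollary 2.** By Lemma 3.1, $\sigma^2/k_n$ is bounded away from $0$ and $\infty$, and $\delta\to0$ by (3.4). Lemma 3.2(i) gives $\operatorname{Var}_*(\lambda\Delta)\sim\tau^2$, and the first assertion follows from (3.7).

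For the second one, note that $0\le v(t)-t\le wM-m\le C\rho$. Hence $\psi(t)=t+O(\rho)$. If $\rho\to0$ and $k_n=o(n)$, it follows that $\sigma_r\to1$ uniformly in $r$. Finally, $0\le\sigma^2-\tau^2\le\sigma^2k_n/n$ by (3.6) and (3.7). ■

## References

[1] Bartlett, M. S. (1938) The characteristic function of a conditional statistic. *J. London Math. Soc.*, **13**, 62–67.

[2] Beirlant, J., Györfi, L. and Lugosi, G. (1994) On the asymptotic normality of the $L_1$- and $L_2$-errors in histogram density estimation. *Canad. J. Statist.*, **22**(3), 309–318.

[3] Geffroy, J. (1964) Sur un problème d'estimation géométrique. *Publications de l'Institut de Statistique de l'Université de Paris*, **XIII**, 191–200.

[4] Geffroy, J., Girard, S. and Jacob, P. (2006) Asymptotic normality of the $L_1$-error of a boundary estimator. *J. Nonparametr. Statist.*, **18**(1), 21–31.

[5] Girard, S. and Jacob, P. Asymptotic normality of the $L_1$-error for Geffroy's estimate of Poisson point process boundaries. See HAL record hal-00383170.

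[6] Girard, S. and Menneteau, L. Central limit theorems for smoothed extreme value estimates of Poisson point processes boundaries. arXiv:1103.5884.

[7] Holst, L. (1979) Two conditional limit theorems with applications. *Ann. Statist.*, **7**, 551–557.

[8] Klein, T., Lagnoux, A. and Petit, P. (2019) A conditional Berry–Esseen inequality. arXiv:1901.09911.

[9] Mirakhmedov, S. M., Jammalamadaka, S. R. and Mohamed, I. B. (2014) On Edgeworth expansions in generalized urn models. arXiv:1401.4419.

[10] Petrov, V. V. (1995) *Limit Theorems of Probability Theory*. Clarendon Press, Oxford.

[11] Reiß, M. and Selk, L. Efficient estimation of functionals in nonparametric boundary models. arXiv:1407.4229.

[12] Zaitsev, A. Yu. Estimates of the rate of approximation in the CLT for $L_1$-norm of density estimators. arXiv:1402.1417.
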